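# Joint Matrix Triangularization under Gaussian Noise: A Polynomial-Time Guarantee for Any Number of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the joint eigenstructure of $N$ real $d\times d$ matrices with real joint eigenvalues $\lambda_i\in\mathbb R^N$ and a common eigenbasis of condition number at most $\kappa$. Each entry is observed with independent Gaussian noise of known variance $\sigma^2$. First-order perturbation theory measures the difficulty of this problem by the sums $\sum_j|\lambda_i-\lambda_j|^{-2}$, but the global guarantees based on matrix pencils need far smaller noise than these sums suggest. Let $H$ be the largest sum, with distances truncated below at a known bound on the joint eigengap. We give a polynomial-time algorithm that needs no initialization and recovers every simple joint eigenpair, with explicit error bounds, whenever $\kappa^2\sigma^2\sqrt N\,H$ is below an inverse polylogarithm. For a simple spectrum it also returns an approximate joint triangularizer. For bounded $N$ and $\kappa$ the condition is statistically optimal, up to logarithms, at every simple spectrum. For growing $N$, lowering the exponent of $N$ would contradict the conjectured hardness of tensor PCA. As an application we decompose nonorthogonal $d\times d\times d$ tensors of rank $d$ at noise $d^{-3/4}$, up to logarithms, when two factors are well conditioned and the columns of the third are separated and lie in a known cone.

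## 1 Introduction

Many estimation problems lead to observations of the form
$$
\hat M_n=M_n+\sigma W_n,\qquad M_n=VD_nV^{-1},\qquad n=1,\dots,N, \tag{1}
$$
where the $D_n$ are real diagonal $d\times d$ matrices and $V$ is real, with unit columns $v_i$. The *joint eigenvalues* are the points $\lambda_i=([D_1]_{ii},\dots,[D_N]_{ii})$. We take the entries of the $W_n$ to be independent standard Gaussians. The task is to estimate the $\lambda_i$, the $v_i$, and an *exact joint triangularizer*, that is, an orthogonal $U_\circ$ for which every $U_\circ^TM_nU_\circ$ is upper triangular.

Colombo and Vlassis (2016) study the estimator that minimizes the sum of squares of the entries of the $U^T\hat M_nU$ below the diagonal. Their first-order bounds depend on distances between joint eigenvalues in $\mathbb R^N$. Their global guarantee, however, starts a descent method from the Schur form of one pencil $\sum_n\beta_n\hat M_n$, and so it depends on gaps between $d$ points on a line. The two scales are very different. If the $\lambda_i$ form a grid in the unit ball of $\mathbb R^3$, first-order theory predicts small errors for $\sigma\ll d^{-1/2}$. A fixed pencil ceases to determine the eigenvectors at $\sigma\approx d^{-1}$.

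We show how much of the predicted range can be reached in polynomial time, and how the answer depends on $N$. Assume throughout that $|\lambda_i|\le1$, that $V$ has condition number at most $\kappa$, and that distinct joint eigenvalues are at distance at least $g\in(0,1]$. Repeated joint eigenvalues are allowed. Put $\delta_{ij}=|\lambda_i-\lambda_j|$ and
$$
H_i=\sum_{j:\,\delta_{ij}>0}\frac1{\delta_{ij}^{2}},\qquad
H=\max_i\sum_{j=1}^d\frac1{\max(g^2,\delta_{ij}^2)},
$$
$$
\eta=\kappa\sigma N^{1/4}\sqrt H,\qquad L=\log\Big(2+\frac{dN\kappa}{\sigma}\Big).
$$

### 1.1 Contributions

**Global guarantee.** Theorem 1 gives recovery in polynomial time, given $\sigma,g,\kappa$, under the single condition $\eta L^2\le c$. The constant $c$ is absolute. For bounded $\kappa$ this gives the following ranges.

| Joint spectrum | Order of $H$ | Admissible $\sigma$, up to logarithms |
|---|---|---|
| grid in $\mathbb R$ | $d^2$ | $d^{-1}$ |
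| grid in $\mathbb R^2$ | $d\log d$ | $d^{-1/2}$ |
| grid in $\mathbb R^N$, $N\ge3$ fixed | $d$ | $d^{-1/2}$ |
| mutual distances of order one | $d$ | $N^{-1/4}d^{-1/2}$ |

In the last row the noise may exceed the signal in Frobenius norm by nearly $N^{1/4}$. Theorem 2 identifies the leading term of the error and bounds the remainder throughout the admissible range.

**Optimality.** For bounded $N$ and $\kappa$, no estimator improves the range by more than logarithms at any simple spectrum (Theorem 3). For growing $N$, the exponent of $N$ is optimal in the worst case over spectra, conditionally on the hardness of tensor PCA (Theorem 4). We do not claim that the powers of $\kappa$ and $L$ are optimal.

**Method.** The algorithm repeatedly applies a resolvent of the double commutator to the data. This removes noise at successively finer spectral scales. We analyze it in a Banach algebra of series indexed by paths, where a Schatten 4-norm in the index $n$ produces the factor $N^{1/4}$.

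### 1.2 Related work

First-order perturbation theory for joint diagonalizers is due to Cardoso (1994) and Afsari (2008). The closest antecedent of this paper is Colombo and Vlassis (2016). Their global guarantee allows arbitrary noise, but for Gaussian noise it requires $\sigma=O(d^{-3})$ on the grids above.

Random pencils are analyzed by He and Kressner (2024) and by He, Kressner and Plestenjak (2024). Epperly, Kressner and Nakatsukasa (2026) give a recent survey. For tensors, pencil methods tolerate inverse polynomial noise (Bhaskara et al., 2014), and they can be numerically unstable (Beltrán et al., 2019).

Tensor PCA was introduced by Montanari and Richard (2014). Hopkins, Shi and Steurer (2015) reached the noise level $d^{-3/4}$, using sums of Kronecker squares of slices that are closely related to our double commutator. Ma, Shi and Steurer (2016) and Schramm and Steurer (2017) give strongly noise-tolerant algorithms for orthogonal and other well-separated components. We know of no published guarantee of the present strength that covers arbitrary joint spectra and nonorthogonal eigenvectors.

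Several ingredients are borrowed:

- Adding imaginary Gaussian noise to remove the bias of an analytic function goes back to Stefanski (1989).
- Our iteration is a semi-implicit discretization of the complexified Yang–Mills heat flow for constant connections. The changes of basis in its analysis follow the gauge-fixing idea of DeTurck (1983) and Donaldson (1985).
- Treating small divisors jointly for a commuting family is in the spirit of Moser (1990).
- Expanding in random data and truncating at a high order is common in random PDE; see Deng and Hani (2021).

### 1.3 Conventions

The letters $c,C$ denote positive absolute constants that may change from line to line. The Euclidean and Frobenius norms are written $\|\cdot\|$, or $|\cdot|$ on $\mathbb R^N$. The identity is $1$, the imaginary unit is $\mathrm i$, and $\angle$ is the angle between lines. For a tuple $X=(X_1,\dots,X_N)$ define the operator
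$$
\Delta_XA=\sum_{m=1}^N[X_m,[X_m,A]].
$$
It involves no adjoints. A *circular* Gaussian vector is a complex linear image of a vector of independent standard complex Gaussians.

## 2 The algorithm

Let $q=\lceil C_1L\rceil$, where $C_1$ is a large absolute constant.

1. Set $X_n=\hat M_n+\mathrm i\sigma W_n'$, where the $W_n'$ are new standard Gaussian matrices. Set $t=1/4$.
2. Repeat the simultaneous update
$$
X_n\leftarrow(1+t\Delta_X)^{-1}X_n,\qquad n=1,\dots,N, \tag{2}
$$
doubling $t$ after each update until $t\ge100/g^2$. Then make $7q$ more updates with $t$ fixed.
3. Set $\hat\Pi=(1+t\Delta_X)^{-1}$, and repeat $\hat\Pi\leftarrow3\hat\Pi^2-2\hat\Pi^3$ a total of $q$ times.
4. Draw a standard complex Gaussian matrix $Z$ and form
$$
Q=\sum_{a,b}\hat\Pi(e_ae_b^T)\,Z\,e_be_a^T .
$$
For each simple eigenvalue of $Q$ at distance at least $e^{-3L}$ from the others, compute its spectral projector $\hat P$ and an eigenvector $x$. Output $\hat\lambda=(\operatorname{Re}\operatorname{tr}\hat PX_n)_n$ and a leading unit eigenvector $\hat v$ of $\operatorname{Re}(xx^*)$.
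5. If there are $d$ outputs, form the matrix with columns $\hat v$ and clip its singular values to $[1/\kappa,\kappa]$. Output the orthogonal factor $U$ of its QR decomposition.

Steps 2 and 3 take $O((d^6+Nd^4)L)$ arithmetic operations. Steps 4 and 5 consist of standard $d\times d$ factorizations.

## 3 Global guarantees

**Theorem 1.** *Assume (1) and*
$$
\eta L^2\le c. \tag{3}
$$
*With probability at least $1-e^{-L}$, all inverses in the algorithm exist, and step 4 returns exactly one pair $(\hat\lambda_i,\hat v_i)$ for each simple joint eigenvalue $\lambda_i$. These pairs satisfy*
$$
|\hat\lambda_i-\lambda_i|\le C\kappa\sigma\sqrt{NL},\qquad
\sin\angle(\hat v_i,v_i)\le\varepsilon_i:=C\kappa^2\big(\sigma\sqrt{H_iL}+\eta^2L^3\big).
$$
*If all joint eigenvalues are simple, there is an exact joint triangularizer $U_\circ$ with*
$$
\|U-U_\circ\|\le C\kappa^5\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.
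$$

**Theorem 2.** *For a simple $\lambda_i$ define $\xi_i\in\mathbb R^d$ by $[\xi_i]_i=0$ and*
$$
[\xi_i]_j=\frac{\sigma}{\delta_{ij}^2}\sum_{n=1}^N(\lambda_i-\lambda_j)_n\,[V^{-1}W_nV]_{ji},\qquad j\ne i.
$$
*Under (3), on the event of Theorem 1,*
$$
\sin\angle(\hat v_i,\ v_i+V\xi_i)\le C\kappa^2\eta^2L^3 .
$$

**Remarks on the theorems.** Condition (3) gives $\varepsilon_i\le C\kappa^2/L$. For bounded $\kappa$, all these errors therefore tend to zero as $d\to\infty$. An eigenvalue error of order $\sigma\sqrt N$ is what least squares gives when $V$ is orthogonal and known. For orthogonal $V$ one has $\mathbb E\|\xi_i\|^2=\sigma^2H_i$.

The proof of Theorem 1 uses only that the noise after step 1 is circular, with covariance at most $2\sigma^2$. It therefore also covers centered Gaussian noise of unknown covariance at most $\sigma^2$, provided two independent observations $\hat M,\hat M'$ are available. In that case one starts from $((1+\mathrm i)\hat M+(1-\mathrm i)\hat M')/2$.

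## 4 Lower bounds

**Theorem 3.** *Fix the $D_n$ and a simple joint eigenvalue $\lambda_i$. For every estimator $\hat v$, even one that knows the $D_n$, there is an orthogonal $V$ such that*
$$
\mathbb E\sin^2\angle(\hat v,v_i)\ge c\min(1,\sigma^2H_i).
$$

The next statement is the standard low-degree bound for tensor PCA (Kunisky, Wein and Bandeira, 2019), written for an $N\times d\times d$ array. It concerns the instances $M_n=h_nvv^T$ with unit vectors $h,v$. These have $\kappa=g=1$ and $H=d$.

**Theorem 4.** *Let $\mathbb P_1$ be the law of (1) for these instances, with $h$ and $v$ independent and uniform on $\{\pm N^{-1/2}\}^N$ and $\{\pm d^{-1/2}\}^d$. Let $\mathbb P_0$ be the law of pure noise. Every real polynomial $f$ of degree at most $\eta^4/120$ satisfies $(\mathbb E_1f)^2\le2\,\mathbb E_0f^2$.*

**Remarks on the theorems.** If the spectrum is simple and $g$ is within a constant factor of its smallest gap, then $H\asymp\max_iH_i$. For bounded $N$ and $\kappa$, consistent estimation of all eigenvectors is thus impossible when $\sigma^2H$ is bounded below. It is possible in polynomial time when $\sigma^2HL^4$ is small.

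Suppose that Theorem 1 held for some polynomial-time algorithm with $N^{1/4-\epsilon}$ in place of $N^{1/4}$, where $0<\epsilon\le1/4$. Take $N=d$ and $\sigma^2=d^{-3/2+\epsilon}$. Adding and subtracting new noise gives two observations with independent noises of variance $2\sigma^2$. Run the algorithm on the first. For each output $\hat v$, evaluate $\sum_n(\hat v^T\hat M_n\hat v)^2/(2\sigma^2)$ on the second.

Under $\mathbb P_0$ these statistics are $\chi^2_d$. Under $\mathbb P_1$, with high probability, one has noncentrality of order $d^{3/2-\epsilon}$. This would be a polynomial-time test in a regime where polynomials of degree $d^{2\epsilon}/120$ fail, and such a test is conjectured not to exist. These hard instances have a repeated eigenvalue. We prove no computational lower bound restricted to simple spectra.

## 5 Applications to tensor decomposition

Let
$$
\hat{\mathbb T}=\sum_{i=1}^da_i\otimes b_i\otimes c_i+\sigma\mathbb W\in\mathbb R^{d\times d\times(N+1)},
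$$
where $a_i,b_i,c_i$ are unit vectors and $\mathbb W$ is standard Gaussian. As in Colombo and Vlassis (2016), we obtain a matrix family by dividing by one combination of the slices.

**Theorem 5.** *Assume that*

- *$A=[a_i]$ and $B=[b_i]$ have condition numbers at most $\kappa$;*
- *$\sin\angle(c_i,c_j)\ge g>0$ for $i\ne j$;*
- *a unit vector $\theta$ satisfies $|\theta^Tc_i|\ge\tau>0$ for all $i$.*

*Set*
$$
H'=g^{-2}+\max_i\sum_{j\ne i}\sin^{-2}\angle(c_i,c_j),\qquad
\eta'=\kappa^2\tau^{-2}\sigma N^{1/4}\sqrt{H'} .
$$
*If $\eta'L^2\le c$, a polynomial-time algorithm given $\sigma,g,\kappa,\theta,\tau$ returns $d$ triples. With probability at least $1-e^{-L}$ they satisfy, after relabeling,*
$$
\sin\angle(\hat a_i,a_i)+\sin\angle(\hat b_i,b_i)\le C\kappa\tau^{-1}\eta'L^{3/2},\qquad
\sin\angle(\hat c_i,c_i)\le C\kappa^2\tau^{-2}\sigma\sqrt{NL}.
$$

**Remark on the theorem.** For $N+1=d$ and constant $\kappa,\tau,g$, the noise may be a small constant times $d^{-3/4}/\log^2d$. Up to logarithms, this is the conjectured polynomial-time limit for a single component.

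## 6 Other lemmas and proofs

### 6.1 Series indexed by paths

Introduce noncommuting letters $w_{n,ij}$, for $0\le n\le N$, and $y_{ij}$. We declare distinct words orthonormal. A nonempty word is a *path from $i$ to $j$* if the matrix indices of its letters are $(i,i_1),(i_1,i_2),\dots,(i_{k-1},j)$. A *path matrix* is a $d\times d$ matrix whose $(i,j)$ entry is a formal complex series of paths from $i$ to $j$. A *path tuple* is an $N$-tuple of path matrices.

For a path matrix $A$ that is homogeneous in word length, put $p_{ij}(A)=\|A_{ij}\|$. For a homogeneous path tuple, put
$$
p_{ij}(A)=\|\Gamma_{ij}\|^{1/2},\qquad \Gamma_{ij}=\big(\langle A_{n,ij},A_{m,ij}\rangle\big)_{n,m=1}^N .
$$
This is the Schatten 4-norm of the map $x\mapsto\sum_nx_nA_{n,ij}$, so it obeys the triangle inequality.

Let $|A|_\infty=\max_{ij}p_{ij}(A)$. Let $|A|_\Sigma$ be the largest Euclidean norm of a row or column of the array $p(A)$. For general $A$, sum these norms over the homogeneous parts. The series of finite norm form a Banach space, on which the two norms are equivalent. The symbol $*$ stands for either $\infty$ or $\Sigma$. For $w=(w_1,\dots,w_N)$ we have
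$$
|w|_\infty=N^{1/4}.
$$

Write $\nabla_nA=[D_n,A]$, so that $\Delta_D$ multiplies entry $(i,j)$ by $\delta_{ij}^2$. Let $\Pi_0$ keep the entries with $\delta_{ij}=0$ and erase the rest. We call matrices in its range *block diagonal*.

### 6.2 Proof of Theorems 1 and 2

Since $H\ge g^{-2}$, condition (3) gives $\sigma\le\eta g\le g$. Hence $d,N,\kappa,1/g\le e^L$, and step 2 makes $J\le CL$ updates.

**Formal solution.** Apply Lemma 3 to $E^0=sw$, with $s$ as defined there. Substitute $w_n=\zeta z_n$, where $\zeta$ is a scalar variable and
$$
z_n=\frac\sigma s\,V^{-1}(W_n+\mathrm iW_n')V .
$$
Substitution respects products, and (2) is equivariant under similarity. The series
$$
VS^j(D+E^j)(VS^j)^{-1}
$$
are therefore the Taylor series at $\zeta=0$ of the iterates started from $M+\zeta\sigma(W+\mathrm iW')$. The same holds for the resolvents and for step 3, after conjugation. The vector $z$ is circular, with covariance at most $\rho^2$, where
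$$
\rho=\sqrt2\,\kappa\sigma/s\le C\eta L .
$$

**Taylor coefficients.** Let $K=\lceil C_2L^2\rceil$. Apply Lemma 4, with $u=CL$, to the parts of degree $1\le k\le K$ of

- each row and column of each $(S^j)^{\pm1}$;
- each vector $(E^j_{n,ab})_{n=1}^N$;
- each matrix entry of each operator in Lemma 3, including $\Pi'-\Pi_0$.

An entry of an operator is obtained by applying it to the path matrix $y$ and extracting the coefficient of one $y_{ab}$. That letter has $k+1$ possible positions, and $|y|_\Sigma=\sqrt d$. So the coefficient norm of the entry is at most $\sqrt{(k+1)d}$ times the operator norm.

The list has at most $e^{CL}$ members. With probability at least $1-e^{-2L}$, each member of degree $k$ is at most $m_k=(C\rho\sqrt{k+L})^k$ times its coefficient norm. By (3) we may assume $C\rho\sqrt{K+L}\le1/4$. Consequently, for $1\le k\le K$,
$$
m_k\le4^{-k},\qquad m_k\le C\rho\sqrt L,\qquad\text{and}\qquad m_k\le C\rho^2L\ \text{ if }k\ge2. \tag{4}
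$$

**From series to the actual run.** Every array computed in steps 2 and 3 is a polynomial of bounded degree in the listed series and in $t,D,V^{\pm1}$. Its $k$th Taylor coefficient is therefore at most $\Omega2^{-k}$ for $k\le K$. Here $\Omega=e^{CL}$, with $C$ independent of $C_1$ and $C_2$. There are $O(L)$ array operations, so Lemma 5 applies when $C_2$ is large.

Let $\bar S$ and $\bar E$ be the final series $S^J$ and $E^J$, truncated at degree $K$ and evaluated at $\zeta=1$. By (9), the truncation of $(S^J)^{-1}$ is an approximate inverse of $\bar S$. Hence $\tilde V=V\bar S$ is invertible, and $\|\tilde V^{\pm1}\|\le e^{CL}$.

For each distinct joint eigenvalue $\lambda$, put
$$
P_\lambda=\tilde V\Big(\sum_{i:\lambda_i=\lambda}e_ie_i^T\Big)\tilde V^{-1}.
$$
Lemma 5, estimate (9), and the bound $\|\Pi'-\Pi_0\|\le2^{1-q}$ show that the actual run produces
$$
X_n=\tilde V(D_n+\bar E_n)\tilde V^{-1}+O(e^{-C_3L}),\qquad
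\hat\Pi=\sum_\lambda P_\lambda(\cdot)P_\lambda+O(e^{-C_3L}). \tag{5}
$$
Any constant $C_3$ can be obtained by choosing $C_1$, then $C_2$, and then $c$ in (3).

**Extraction.** By (5),
$$
Q=\sum_\lambda\operatorname{tr}(P_\lambda Z)P_\lambda+O(d^2\|Z\|e^{-C_3L}).
$$
For $\lambda\ne\mu$, the matrix $P_\lambda-P_\mu$ has the eigenvalue $1$. Thus $\operatorname{tr}((P_\lambda-P_\mu)Z)$ is a complex Gaussian of variance at least $1$. Outside an event of probability $e^{-2L}$, all these differences have modulus at least $2e^{-3L}$, and $\|Z\|\le e^{CL}$.

On circles of radius $e^{-3L}/4$ about the points $\operatorname{tr}(P_\lambda Z)$, the resolvent of the main term of $Q$ is at most $e^{CL}$. For large $C_3$, the resolvent identity shows that $Q$ has $\operatorname{rank}P_\lambda$ eigenvalues inside the circle belonging to $\lambda$. Their spectral projector is $P_\lambda+O(e^{(C-C_3)L})$.

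Step 4 therefore selects exactly the simple joint eigenvalues. Up to errors $O(e^{-10L})$ and the scaling of $x$, it computes
$$
x=V\bar Se_i,\qquad \hat\lambda_i=\lambda_i+\operatorname{Re}(\bar E_{n,ii})_n .
$$
These errors are absorbed below, because $e^{-L}\le\sigma\le\eta$.

**Eigenvalues.** An $N\times N$ Gram matrix satisfies $\operatorname{tr}\Gamma\le\sqrt N\|\Gamma\|$. The coefficient norms of the homogeneous parts of $(E^J_{n,ii})_n$ thus sum to at most $N^{1/4}|E^J|_\infty\le Cs\sqrt N$. By (4),
$$
|\hat\lambda_i-\lambda_i|\le C\rho\sqrt L\,s\sqrt N\le C\kappa\sigma\sqrt{NL}.
$$

**Eigenvectors.** Let $S_{(1)}$ be the part of $\bar S$ of degree one. From $|S^J-1|_\Sigma\le1$ and (4),
$$
\|(\bar S-1)e_i\|\le C\eta L^{3/2},\qquad \|(\bar S-1-S_{(1)})e_i\|\le C\eta^2L^3. \tag{6}
$$
To compute entry $(j,i)$ of $S_{(1)}$, put $\varphi_l=(1+t_l\delta_{ij}^2)^{-1}$. In degree one, Lemma 2 gives $E^{l+1}_{ji}=\varphi_lE^l_{ji}$ and $S_{(1)}=-\sum_lG^l$. For $\delta_{ij}>0$ we have the telescoping sum
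$$
\sum_lt_l\varphi_l\prod_{r<l}\varphi_r=\delta_{ij}^{-2}\Big(1-\prod_l\varphi_l\Big),\qquad \prod_l\varphi_l\le2^{-7q}.
$$
The diagonal of $S_{(1)}$ is zero. Hence $\operatorname{Re}S_{(1)}e_i=\xi_i+O(e^{-10L})$.

Write $x=v_i+r$. Then $\|r\|\le C\kappa\eta L^{3/2}$ and $\operatorname{Re}r=V\xi_i+O(\kappa\eta^2L^3)$. Also
$$
\operatorname{Re}(xx^*)=(v_i+\operatorname{Re}r)(v_i+\operatorname{Re}r)^T+(\operatorname{Im}r)(\operatorname{Im}r)^T .
$$
If $\kappa\eta L^{3/2}$ is below a small constant, the leading eigenvector of this matrix is within angle $C\|r\|^2$ of $v_i+\operatorname{Re}r$. This proves Theorem 2. Otherwise that theorem is trivial.

Each $[\xi_i]_j$ is Gaussian, with variance at most $\kappa^2\sigma^2/\delta_{ij}^2$. Outside a further event of probability $e^{-2L}$, we have $\|V\xi_i\|\le C\kappa^2\sigma\sqrt{H_iL}$ for all $i$. This gives the bound $\varepsilon_i$.

**Triangularizer.** Order and sign the columns of $V$ to match the $\hat v_i$. Its singular values lie in $[1/\kappa,\kappa]$. Clipping gives a nearest matrix with that property, so it at most doubles the distance to $V$. The orthogonal QR factor of $V$ is an exact joint triangularizer, and Lemma 6 finishes the proof. $\square$

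### 6.3 Proof of Theorem 3

Put $\beta=\min\{1/6,\ 1/(2\sigma\sqrt{H_i})\}$ and $\alpha_j=\beta\sigma/\delta_{ij}$ for $j\ne i$. Then
$$
c\min(1,\sigma^2H_i)\le\sum_j\alpha_j^2\le1/4 .
$$
For signs $\epsilon_j$, let $V_\epsilon$ be the product of the rotations by $\epsilon_j\alpha_j$ in the planes $(e_i,e_j)$. Rotations with smaller $\delta_{ij}$ are applied first. Coordinate $i$ of $V_\epsilon e_i$ is at least $7/8$. Coordinate $j$ has sign $\epsilon_j$ and modulus at least $\alpha_j/2$.

Vary the $j$th angle continuously. Then $V^T\dot V=\pm(e_ju^T-ue_j^T)$, where $u$ is a unit vector supported on indices $h$ with $\delta_{ih}\le\delta_{ij}$ and $h\ne j$. For these indices $\delta_{hj}\le2\delta_{ij}$, so
$$
\sum_n\|[V^T\dot V,D_n]\|^2\le8\delta_{ij}^2 .
$$
Flipping $\epsilon_j$ therefore moves the mean of the data by at most $4\sqrt2\,\beta\sigma\le\sigma$. The two laws have total variation distance at most $1/2$. Under uniformly random signs, any guess of $\epsilon_j$ is thus wrong with probability at least $1/4$.

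Normalize $\hat v$ to be a unit vector with nonnegative $i$th coordinate, and guess $\epsilon_j$ by the sign of its $j$th coordinate. Summing over $j$, as in Assouad's lemma, gives $\mathbb E\|\hat v-v_i\|^2\ge c\sum_j\alpha_j^2$. Finally,
$$
\sin\angle(\hat v,v_i)=\tfrac12\|\hat v-v_i\|\,\|\hat v+v_i\|\ge\tfrac7{16}\|\hat v-v_i\| .\qquad\square
$$

### 6.4 Proof of Theorem 4

For a random signal $M$ in Gaussian noise, the supremum of $(\mathbb E_1f)^2/\mathbb E_0f^2$ over polynomials of degree at most $m$ equals
$$
\sum_{k\le m}\frac{\mathbb E\langle M,M'\rangle^k}{\sigma^{2k}k!},
$$
where $M'$ is an independent copy of $M$ (Kunisky, Wein and Bandeira, 2019, Theorem 2.6). Here $\langle M,M'\rangle=\langle h,h'\rangle\langle v,v'\rangle^2$. Khintchine's inequality bounds its $k$th moment by $(k/N)^{k/2}(2k/d)^k$.

Since $\eta^2=\sigma^2\sqrt N\,d$ and $k!\ge(k/e)^k$, the $k$th term is at most $(2e\sqrt k/\eta^2)^k$. This is at most $2^{-k}$ when $k\le\eta^4/120$. $\square$

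### 6.5 Proof of Theorem 5

Rotate the third mode so that $\theta$ is coordinate $0$. Add imaginary noise to the tensor as in step 1, and call the resulting slices $\hat m_0,\dots,\hat m_N$. Run steps 2–4 on $X_n=\tau\hat m_n\hat m_0^{-1}$, with gap parameter $\tau g$.

Put $B_0=B\operatorname{diag}(c_{i0})$ and $\lambda_i=\tau(c_{in}/c_{i0})_{n=1}^N$. Then $|\lambda_i|\le1$ and $\delta_{ij}\ge\tau\sin\angle(c_i,c_j)$, so $H\le\tau^{-2}H'$. Moreover,
$$
A^{-1}X_nA=D_n+(\tau F_n-D_nF_0)(1+F_0)^{-1},\qquad F_n=\sigma A^{-1}(W_n+\mathrm iW_n')B_0^{-T}.
$$

Define $s$ as in Lemma 3, using the upper bound $\tau^{-2}H'$ in place of $H$. Represent $F_n$ by $sw_n$ for $0\le n\le N$. Since $H\ge d/4$, we have $|sw_0|_\Sigma=s\sqrt d\le1/2$. The tuple $(D_nsw_0)_n$ has $\infty$-norm at most $s$. Hence $|E^0|_\infty\le4sN^{1/4}$, and Lemma 3 applies.

Now repeat Section 6.2 with $V=A$ and $\rho=\sqrt2\,\kappa^2\sigma/(\tau s)\le C\eta'L$. Add the rows of $(1+F_0)^{-1}$ and $(S^J)^{-1}(1+F_0)$ to the list of series, and add the initial division to the computation. The hypothesis gives $\sigma\le\tau^2g$, so all bounds of the form $e^{CL}$ remain valid.

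Up to an error $O(e^{-10L})$,
$$
\hat P_i\hat m_0=(A\bar Se_i)\big(e_i^T\bar S^{-1}(1+F_0)B_0^T\big).
$$
By (4), the two factors are within $C\kappa\eta'L^{3/2}$ of $a_i$ and $c_{i0}b_i^T$. Convert them to real directions $\hat a_i,\hat b_i$ as in step 4.

The eigenvalue error is at most $C\rho s\sqrt{NL}\le C\kappa^2\tau^{-1}\sigma\sqrt{NL}$. The vector $(\tau,\lambda_i)$ is parallel to $c_i$ and has norm at least $\tau$. Taking $\hat c_i$ parallel to $(\tau,\hat\lambda_i)$ gives the last bound. $\square$

### 6.6 Auxiliary lemmas

**Lemma 1.** *Consider a product of $r$ path matrices or members of path tuples, in which operators $\nabla_n$ may act on subproducts. Suppose that at most one tuple index occurs once, and that every other tuple index occurs twice and is summed. For homogeneous factors $A^1,\dots,A^r$, the result satisfies*
$$
p_{ij}^2\le\sum_{i=i_0,i_1,\dots,i_r=j}\ \prod_{l=1}^rp_{i_{l-1}i_l}(A^l)^2\ \prod\delta_{i_ai_b}^2 .
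$$
*The last product has one factor for each $\nabla$, with $i_a,i_b$ the endpoints of the subproduct on which it acts. In particular, without any $\nabla$, the $*$-norm of the product is at most the $*$-norm of any one factor times the $\Sigma$-norms of the others.*

*Proof.* Different sequences $i_1,\dots,i_{r-1}$ contribute disjoint sets of words, so their Gram matrices add. Fix one sequence. Each $\nabla$ now contributes a vector $\lambda_{i_a}-\lambda_{i_b}$. Regard it as a tuple of scalars, whose Gram matrix has Frobenius norm $\delta_{i_ai_b}^2$.

Inner products factor under concatenation. A summed index joining factors with Gram matrices $\Gamma,\Gamma'$ therefore contributes the scalar $\sum_{m,m'}\Gamma_{mm'}\Gamma'_{mm'}$, of modulus at most $\|\Gamma\|\|\Gamma'\|$. A factor with the free index contributes its Gram matrix. A factor with no index contributes its squared norm. This proves the first claim.

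The second follows by taking row sums, column sums and maxima in a product of the nonnegative matrices $(p_{ij}^2)$, and then summing over degrees. $\square$

For $t>0$, let $\omega$ multiply entry $(i,j)$ by $\omega_{ij}=(1+t\delta_{ij}^2)^{1/2}$. Thus $R_0:=(1+t\Delta_D)^{-1}=\omega^{-2}$. We shall use
$$
\sqrt t\,\delta_{ij}\le\omega_{ij},\qquad 1\le\omega_{ij}\le\sqrt2\,\omega_{ih}\omega_{hj}. \tag{7}
$$

**Lemma 2.** *Let $Y=D+E$, where $E$ is a path tuple and $b=\sqrt t\,|\omega E|_\Sigma$ is at most a small absolute constant. Then $R=(1+t\Delta_Y)^{-1}$ exists on path matrices and tuples, and*
$$
|\omega(R-R_0)A|_*\le Cb\,|\omega^{-1}A|_* .
$$
*The matrix $G=tR_0\sum_m\nabla_mE_m$ satisfies $|G|_\Sigma\le b$, and*
$$
(1+G)(RY_n)(1+G)^{-1}=D_n+R_0E_n+\Psi_n(E),\qquad |\omega\Psi(E)|_*\le Cb\,|\omega E|_* .
$$
*The remainder $\Psi(E)$ has no part of degree one. If $E^\perp=(1-\Pi_0)E$, then*
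$$
|\omega(1-\Pi_0)\Psi(E)|_\Sigma\le Cb\,|\omega E^\perp|_\Sigma .
$$
*Replacing $E$ by $\Pi_0E$ changes $R$ by at most $C\sqrt t\,|E^\perp|_\Sigma$ in the operator norm of $|\cdot|_\Sigma$.*

*Proof.* Write $\Delta_Y=\Delta_D+\mathcal P$, where
$$
\mathcal PA=\sum_m\big(\nabla_m[E_m,A]+[E_m,\nabla_mA]+[E_m,[E_m,A]]\big).
$$
Lemma 1 and (7) give $|\omega^{-1}t\mathcal PA|_*\le(4b+4b^2)|\omega A|_*$. The Neumann series for $R=(1+R_0t\mathcal P)^{-1}R_0$ proves the first claim. The same estimates and the resolvent identity prove the last claim.

Since $\Delta_YD_n=-\sum_m[Y_m,\nabla_nE_m]$, the solution $RY_n$ of $(1+t\Delta_Y)A=Y_n$ is
$$
RY_n=D_n+R\Big(E_n+t\nabla_n\sum_m\nabla_mE_m+t\sum_m[E_m,\nabla_nE_m]\Big).
$$
In the norm $|\omega^{-1}\cdot|_*$, the three terms in parentheses are at most $|\omega E|_*$, $|\omega E|_*$ and $2b|\omega E|_*$. Hence
$$
RY_n=D_n+R_0E_n+\nabla_nG+\Psi_n',\qquad |\omega\Psi'|_*\le Cb\,|\omega E|_* .
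$$
By (7), $|\omega G|_\Sigma\le b$ and $|\omega\nabla G|_*\le|\omega E|_*$. Also
$$
(1+G)D_n(1+G)^{-1}=D_n-(\nabla_nG)(1+G)^{-1}.
$$
Conjugation therefore cancels $\nabla_nG$. Each new term is a product of $R_0E$, $\nabla G$ or $\Psi'$ with at least one factor $G$. Lemma 1 and (7) bound their sum by $Cb|\omega E|_*$ in the norm $|\omega\cdot|_*$.

The map $\Psi$ is a convergent power series in $E$ that starts at order two. It satisfies $|\omega\Psi(E)|_\Sigma\le C\sqrt t\,|\omega E|_\Sigma^2$. By Cauchy's estimate it is $Cb$-Lipschitz on the ball of radius $|\omega E|_\Sigma$. It maps block diagonal tuples to block diagonal tuples. Comparing $E$ with $\Pi_0E$ gives the remaining bound. $\square$

**Lemma 3.** *Let $J$ be the number of updates in step 2, and put $s=c_1/(JN^{1/4}\sqrt H)$, where $c_1$ is a small absolute constant. Suppose $|E^0|_\infty\le4sN^{1/4}$. Then the iterates of (2) started from $D+E^0$ have the form $S^j(D+E^j)(S^j)^{-1}$, where*
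$$
|E^j|_\infty\le CsN^{1/4},\qquad |(S^j)^{\pm1}-1|_\Sigma\le1 .
$$
*The resolvents $(1+t_j\Delta_{D+E^j})^{-1}$, and the iterates of step 3 for $D+E^J$, have operator norm at most $2$ for $|\cdot|_\Sigma$. The last such iterate $\Pi'$ satisfies $\|\Pi'-\Pi_0\|\le2^{1-q}$ in that norm.*

*Proof.* With the notation of Lemma 2 at $t=t_j$, define
$$
E^{j+1}=R_0E^j+\Psi(E^j),\qquad S^{j+1}=S^j(1+G^j)^{-1},\qquad S^0=1 .
$$
Put $a_j=|\omega_jE^j|_\infty$ and $b_j=\sqrt{t_j}\,|\omega_jE^j|_\Sigma$, where $\omega_j$ is the weight at $t_j$. Since $t_0=1/4$, $\delta_{ih}\le2$ and $H\ge d/4$, we have $a_0\le6sN^{1/4}$ and $b_0\le a_0\sqrt H$.

From $t_{j+1}\le2t_j$ we get $\omega_{j+1}\le\min(\sqrt2\,\omega_j,\omega_j^2)$ entrywise. Thus $\omega_{j+1}R_0E^j$ is dominated entrywise by $\omega_j^{-1}(\omega_jE^j)$. Since $t_j\le200/g^2$,
$$
\max_i\sum_h\frac{t_{j+1}}{1+t_j\delta_{ih}^2}\le CH .
$$
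Lemma 2 now gives
$$
a_{j+1}\le(1+Cb_j)a_j,\qquad b_{j+1}\le Ca_j\sqrt H+Cb_j^2 . \tag{8}
$$
For small $c_1$, induction yields $a_j\le2a_0$ and $b_j\le Cc_1/J$. This justifies each use of Lemma 2 and bounds $E^j$ and the resolvents. It also gives $|(S^j)^{\pm1}-1|_\Sigma\le e^{Cc_1}-1\le1$.

During the last $7q$ updates, $R_0$ multiplies the entries outside the blocks by at most $1/101$. By Lemma 2, each update at least halves $|\omega E^\perp|_\Sigma$. The final resolvent is therefore within $2^{-7q}$ of the resolvent $R'$ of $D+\Pi_0E^J$.

The operator $R'$ commutes with $\Pi_0$, and $\|R'-\Pi_0\|\le1/8$. Let $f(x)=3x^2-2x^3$. If $F$ commutes with $\Pi_0$, then
$$
f(\Pi_0+F)-\Pi_0=3F^2(1-2\Pi_0)-2F^3 .
$$
This has norm at most $\|F\|/2$ when $\|F\|\le1/8$. So $q$ applications of $f$ bring $R'$ within $2^{-q}$ of $\Pi_0$. Finally, $f$ is $36$-Lipschitz on the ball of radius $2$, and $36^q2^{-7q}\le2^{-q}$. $\square$

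**Lemma 4.** *Let $z$ be a circular Gaussian vector with covariance at most $\rho^2$. Let $f$ be a vector of linear combinations of words of length $k\ge1$, and let $\|f\|$ be the Euclidean norm of all its coefficients. For $u>0$,*
$$
\mathbb P\big\{\|f(z)\|>(e\rho\sqrt{2k+u})^k\|f\|\big\}\le e^{-u}.
$$

*Proof.* By circularity, Wick's formula for $\mathbb E\|f(z)\|^2$ pairs each $z$ with a $\bar z$. Each of the $k!$ pairings contributes at most $\rho^{2k}\|f\|^2$.

Gaussian hypercontractivity states that a real polynomial of degree $k$ has $L^p$ norm at most $(p-1)^{k/2}$ times its $L^2$ norm, for $p\ge2$ (Janson, 1997, Theorem 5.10). Minkowski's inequality extends this to complex vector-valued polynomials. For $p=2+u/k$, the $L^p$ norm of $\|f(z)\|$ is thus at most $(\rho\sqrt{2k+u})^k\|f\|$. Markov's inequality bounds the stated probability by $e^{-kp}\le e^{-u}$. $\square$

**Lemma 5.** *Consider a computation with input $A+\zeta A'$ and $m$ operations. Each operation is an affine or bilinear map of norm at most $\Omega$, where $\Omega\ge2$, or a matrix inversion that is defined at $\zeta=0$. Suppose that the Taylor coefficients of every array $f$ satisfy $\|f_k\|\le\Omega2^{-k}$ for $0\le k\le K$. If $\Omega^{Cm}2^{-K/2}\le1$, then the computation is defined at $\zeta=1$, and every array is within $\Omega^{Cm}2^{-K/2}$ of $\bar f=\sum_{k\le K}f_k$. This remains true with rounding errors of size $2^{-K/2}$.*

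*Proof.* Truncation commutes with affine maps. For a bilinear operation,
$$
\|\bar f\,\bar h-\overline{fh}\|\le\Omega^3\sum_{k+l>K}2^{-k-l}\le C\Omega^32^{-K/2}. \tag{9}
$$
All truncations have norm at most $2\Omega$. If the errors so far are at most $\epsilon$, where $2^{-K/2}\le\epsilon\le1$, an affine or bilinear operation gives error at most $\Omega^C\epsilon$.

Now let $h=f^{-1}$, and let $f'$ be the computed value of $f$. By (9), $\|f'\bar h-1\|\le\Omega^C\epsilon$. If this is at most $1/2$, then $f'$ is invertible and $\|f'^{-1}-\bar h\|\le4\Omega^{C+1}\epsilon$. Induction over the operations completes the proof. $\square$

**Lemma 6.** *If $V$ and $V'$ have singular values in $[1/\kappa,\kappa]$, their orthogonal QR factors satisfy $\|U-U'\|\le C\kappa^5\|V-V'\|$. Here the triangular factors are taken with positive diagonals.*

*Proof.* The segment joining $V^TV$ and $V'^TV'$ consists of matrices $\Gamma$ with spectrum in $[\kappa^{-2},\kappa^2]$. Along it, write $\Gamma=R^TR$. The upper triangular matrix $T=\dot RR^{-1}$ satisfies $T+T^T=R^{-T}\dot\Gamma R^{-1}$. Hence $\|\dot R\|\le\kappa^3\|\dot\Gamma\|$, and the endpoint factors obey $\|R-R'\|\le2\kappa^4\|V-V'\|$. The claim follows from
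$$
U'-U=\big(V'-V-U(R'-R)\big)R'^{-1}.\qquad\square
$$

## References

- Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM J. Matrix Anal. Appl.* 30.
- Beltrán, C., Breiding, P., Vannieuwenhoven, N. (2019). Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.* 40.
- Bhaskara, A., Charikar, M., Moitra, A., Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.
- Cardoso, J.-F. (1994). Perturbation of joint diagonalizers. Technical report, Télécom Paris.
- Colombo, N., Vlassis, N. (2016). Approximate joint matrix triangularization. arXiv:1607.00514.
- Deng, Y., Hani, Z. (2021). On the derivation of the wave kinetic equation for NLS. *Forum Math. Pi* 9.
- DeTurck, D. (1983). Deforming metrics in the direction of their Ricci tensors. *J. Differential Geom.* 18.
- Donaldson, S. (1985). Anti self-dual Yang–Mills connections over complex algebraic surfaces and stable vector bundles. *Proc. London Math. Soc.* 50.
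- Epperly, E., Kressner, D., Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
- He, H., Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.* 45.
- He, H., Kressner, D., Plestenjak, B. (2024). Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500.
- Hopkins, S., Shi, J., Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kunisky, D., Wein, A., Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Ma, T., Shi, J., Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
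- Montanari, A., Richard, E. (2014). A statistical model for tensor PCA. *NIPS*.
- Moser, J. (1990). On commuting circle mappings and simultaneous Diophantine approximations. *Math. Z.* 205.
- Schramm, T., Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
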